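# A Short Proof of the Segmentation Theorem for Dynamics Based Motion Primitives

Claude

*Autonomous unpublished manuscript*

**Abstract**

Del Vecchio, Murray and Perona segment a trajectory of a perturbed switched affine system by maximizing a function that combines a least squares fit with a measure of turning. Their main theorem says that the maximizer lies near the first switching time and that the first segment is correctly classified. We give a short proof under their hypotheses: the nominal trajectory stays in no hyperplane over any time interval, its velocity changes direction at each switch, and the perturbation, the averaging window and the regularizing constant of the function are small. The proof uses Grönwall's inequality, continuity, and the fact that a smooth curve has no corner. It bounds the error in the switching time by the length of the window. An example shows that the restriction on the regularizing constant cannot be dropped.

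**Keywords:** signal segmentation, switched systems, least squares, classification, movemes

## 1 Introduction

A machine that interprets human gestures has to decide where one elementary movement ends, and which movement it was. Bregler (1997) called these elementary movements *movemes*. Del Vecchio, Murray and Perona (2003a; see also 2003b) modeled them by affine differential equations and proposed to find the end of the current moveme by maximizing a function $W$ of a candidate time. Their Theorem 4.1 guarantees that this works for small noise and model uncertainty. We refer to their paper as DMP and use the numbering of its full-length manuscript.

The proof in DMP, the only one we know, rests on five lemmas. Two use second order Taylor expansions to measure how fast the quality of the fit deteriorates after a switch. The other three provide a Lyapunov estimate, polynomial perturbation bounds, and an expansion of averaged velocities in matrix exponentials. A barycenter inequality then handles fits that span several segments.

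Is it necessary to know how fast the fit deteriorates? We show that it is not. The turning factor in $W$ already rules out every candidate that is not close to a switching time, so only finitely many nominal fits have to be compared. The fit that ends at the first switch is exact. A fit that ends at a later switch is not, because the fitted curve is smooth and the data have a corner. This observation replaces the two growth lemmas and the barycenter inequality. Continuity on a bounded interval does the rest.

From DMP we keep the comparison with the nominal system and the use of the true switching time as a benchmark for $W$. The other ingredients also have precedents. Locating a maximizer through a strict gap in a limiting criterion is the consistency argument of Wald (1949); see van der Vaart (1998, Theorem 5.7). The turning factor is a continuous time form of the corner measure of Rosenfeld and Johnston (1973), and Müller (1992) locates change points by comparing left and right averages. Vidal *et al.* (2003) detect the switches of a linear hybrid system through the loss of smoothness of its output. For piecewise linear paths, Do *et al.* (2026) compute the error of fitting a single line across a corner. Our proof relies on none of these results.

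Section 2 defines $W$. Section 3 states the theorem and derives it from three short lemmas, which are proved in the Appendix. Section 4, which the proof does not need, examines the regularizing constant.

## 2 Problem Statement

Let $\tau_0<\dots<\tau_l$, and let $x:[\tau_0,\tau_l]\to\mathbb R^n$ be an absolutely continuous solution of

$$\dot x=(A_k+\delta U_k)x+b_k+d(t),\qquad t\in(\tau_{k-1},\tau_k),\quad k=1,\dots,l. \tag{1}$$

The *nominal trajectory* $x^0$ solves (1) with $\delta=0$, $d=0$ and the same initial state. Its velocity on the segment $[\tau_{k-1},\tau_k]$ is $v_k(t)=A_kx^0(t)+b_k$. A superscript $0$ marks any quantity computed from $x^0$ in place of $x$. We use Euclidean and Frobenius norms, and write $\bar x=(x^T,1)^T$.

Fix $i\in\{1,\dots,l-1\}$ and put $t_0=\tau_{i-1}$, $t_M=\tau_l$. We observe $x$ on $[t_0,t_M]$, and we know matrices $A_c^1,\dots,A_c^m$ that are the centers of balls $\mathcal C^1,\dots,\mathcal C^m$ of positive radii. The task is to recover $\tau_i$ and $A_i$.

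For a candidate $\tau\in(t_0,t_M]$, the least squares estimate is

$$(\hat A|\hat b)(\tau)=\Big[\int_{t_0}^{\tau}\dot x\,\bar x^T dt\Big]\Big[\int_{t_0}^{\tau}\bar x\,\bar x^T dt\Big]^{-1}. \tag{2}$$

The fitted trajectory $\hat x_\tau$ solves $\dot y=\hat A(\tau)y+\hat b(\tau)$ with $y(t_0)=x(t_0)$. The *parametric error* and the *approximation error* are

$$e_p(\tau)=\min_j\|\hat A(\tau)-A_c^j\|,\qquad e_a(\tau)=\frac1{\tau-t_0}\int_{t_0}^{\tau}\|x-\hat x_\tau\|^2dt. \tag{3}$$

Given a window length $\Delta\tau>0$, let $\dot x_{av}(\tau^-)$ and $\dot x_{av}(\tau^+)$ be the averages of $\dot x$ over $[\tau-\Delta\tau,\tau]$ and $[\tau,\tau+\Delta\tau]$. The *transition factor* is

$$\mathrm{Tr}(\tau)=G\big(\dot x_{av}(\tau^-),\dot x_{av}(\tau^+)\big),\qquad G(p,q)=\frac12\Big(1-\frac{p^Tq}{\|p\|\,\|q\|}\Big)\in[0,1]. \tag{4}$$

With constants $\sigma>0$ and $a>0$, the function to be maximized is

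$$W(\tau)=\frac{\exp\big(-e_p(\tau)^2/\sigma^2\big)\,\mathrm{Tr}(\tau)}{a+e_a(\tau)},\qquad \tau\in(t_0,t_M]. \tag{5}$$

The *estimated class* at a maximizer $\hat\tau_i$ is the index $\hat j$ for which $\hat A(\hat\tau_i)\in\mathcal C^{\hat j}$.

These formulas leave three degenerate cases open, which we settle as follows.

- Windows are cut off at the ends of the observation interval $[t_0,t_M]$, and $\mathrm{Tr}(t_M)=0$.
- If the Gram matrix in (2) is singular, we use its pseudoinverse. Any other choice would do.
- We set $G(p,q)=1$ if $p=0$ or $q=0$, which makes $G$ upper semicontinuous. This serves only to ensure that the maximum is attained when the velocity reverses exactly at $\tau_i$.

## 3 Main Result

The assumptions are those of DMP, except that the noise need not be white.

**Assumption 3.1.** The balls $\mathcal C^j$ are pairwise disjoint and their centers are Hurwitz. Each segment $k$ has a *class* $j$, meaning that $A_k=A_c^j$ and $A_k+\delta U_k\in\mathcal C^j$.

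**Assumption 3.2.** $\|U_k\|=1$, $|\delta|\le\bar\delta$, and $d$ is measurable with $\|d(t)\|\le\bar d$.

**Assumption 3.3.** For $1\le k<l$, the cosine of the angle between $v_k(\tau_k)$ and $v_{k+1}(\tau_k)$ is at most $\rho_0<1$. Thus

$$\kappa_k:=G\big(v_k(\tau_k),v_{k+1}(\tau_k)\big)\ge\frac{1-\rho_0}2>0 .$$

**Assumption 3.4.** If $w^T\bar x^0(t)=0$ on an interval of positive length, then $w=0$.

DMP take $a$ to be an arbitrarily small positive constant. The precise requirement we use is

$$(1+\rho_0)\,a<(1-\rho_0)\,e_a^0(\tau_k)\qquad\text{for all } i<k<l. \tag{6}$$

By Lemma 3.1 below, (6) holds for all sufficiently small $a>0$.

**Theorem 3.1.** *Let Assumptions 3.1 to 3.4 hold, let $\sigma>0$, and let $a>0$ satisfy (6). There are $\eta^*,C>0$, depending only on the nominal system, the balls $\mathcal C^j$, $a$ and $\sigma$, such that the following holds whenever $\eta:=\bar\delta+\bar d+\Delta\tau\le\eta^*$.*

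*(i) $W$ attains its global maximum on $(t_0,t_M]$, and every maximizer $\hat\tau_i$ lies in $I=[\tau_i-\Delta\tau,\tau_i+\Delta\tau]$.*

*(ii) $\|\hat A(\hat\tau_i)-A_i\|\le C\eta$, and the estimated class is the class of the $i$-th segment.*

*In particular, if $\Delta\tau$ is chosen to tend to zero with $\bar\delta$ and $\bar d$, then there are $\delta^*,d^*>0$ such that (i) and (ii) hold for $\bar\delta\le\delta^*$ and $\bar d\le d^*$, and $I$ contracts to $\tau_i$ as $\bar\delta,\bar d\to0$.*

This contains Theorem 4.1 of DMP. Their window, given by their formula (29), tends to zero with the perturbation. Their interval $[\tau_i-\Delta\tau,\tau_i+\Delta\tau^+]$ contains $I$, since $\Delta\tau^+\ge\Delta\tau$ by their (33). Finally, (6) asks no more of $a$ than their proof does: at zero perturbation their condition (34) is (6) with $e_a^0(\tau_k)$ replaced by a lower bound for it.

### 3.1 Intermediate results and proof of the theorem

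We write $O(\eta)$ for a quantity of norm at most $C\eta$ for all small $\eta$. The constant and the threshold depend only on the data listed in the theorem, and not on $\tau$, $\delta$, $U_k$ or $d$. We take $\eta\le 1$ and $2\Delta\tau$ smaller than the length of every segment, and put

$$I_k=[\tau_k-\Delta\tau,\tau_k+\Delta\tau],\qquad i\le k<l .$$

The difference $z=x-x^0$ satisfies $z(\tau_0)=0$ and $\dot z=(A_k+\delta U_k)z+\delta U_kx^0+d$. Hence $\|\dot z\|\le L(\|z\|+\eta)$ almost everywhere, with $L=1+\max_k\|A_k\|+\max_t\|x^0(t)\|$. Grönwall's inequality gives $\|z(t)\|+\eta\le\eta e^{L(t-\tau_0)}$, and therefore

$$x=x^0+O(\eta),\qquad \dot x=\dot x^0+O(\eta)\ \text{ a.e.},\qquad\text{uniformly on }[\tau_0,\tau_l]. \tag{7}$$

The first lemma separates $\tau_i$ from all later times in the nominal system.

**Lemma 3.1.** *We have $\hat A^0(\tau_i)=A_i$ and $e_p^0(\tau_i)=e_a^0(\tau_i)=0$, while $e_a^0(\tau)>0$ for every $\tau\in(\tau_i,t_M]$.*

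The second carries the nominal values over to the perturbed system near each switch.

**Lemma 3.2.** *For $i\le k<l$ and small $\eta$, the functions $\hat A$, $e_p$, $e_a$ are continuous on $I_k$, where they differ by $O(\eta)$ from $\hat A^0(\tau_k)$, $e_p^0(\tau_k)$, $e_a^0(\tau_k)$ respectively.*

The third says that the transition factor responds only to switches.

**Lemma 3.3.** *We have $\mathrm{Tr}(\tau_k)=\kappa_k+O(\eta)$ for $i\le k<l$, and $\mathrm{Tr}(\tau)=O(\eta)$ if $\tau$ lies in none of the $I_k$.*

*Proof of Theorem 3.1.* By the three lemmas,

$$W(\tau_i)=\frac{\kappa_i}{a}+O(\eta),\qquad\text{and}\qquad\frac{\kappa_i}{a}\ge\frac{1-\rho_0}{2a}>0 .$$

Let $\tau\notin I=I_i$. If $\tau$ lies in none of the $I_k$, then $W(\tau)\le\mathrm{Tr}(\tau)/a=O(\eta)$ by Lemma 3.3. Otherwise $\tau\in I_k$ for some $k>i$, and Lemma 3.2 gives

$$W(\tau)\le\frac1{a+e_a(\tau)}=\frac1{a+e_a^0(\tau_k)}+O(\eta).$$

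Condition (6) is a rearrangement of $1/(a+e_a^0(\tau_k))<(1-\rho_0)/(2a)$. There are finitely many $k$, so for small $\eta$ we have $W(\tau)<W(\tau_i)$ for all $\tau\notin I$.

On $I$ the two averages in (4) are continuous in $\tau$, and so are $e_p$ and $e_a$. Thus $W$ is upper semicontinuous on the compact interval $I$ and attains a maximum there. This proves (i).

Since $\hat\tau_i\in I$, Lemmas 3.1 and 3.2 give $\hat A(\hat\tau_i)=A_i+O(\eta)$. For small $\eta$ this matrix lies in the ball centered at $A_i$, and hence in no other ball. This proves (ii). □

**Remark 3.1.** The proof does not use the Hurwitz property, and it needs no relation between the window and the noise level. When $\bar\delta=\bar d=0$ it also covers $\Delta\tau=0$, with the averages read as one-sided derivatives, and gives $\hat\tau_i=\tau_i$.

## 4 The Range of the Regularizing Constant

One further estimate decides, apart from ties, for which $a$ the conclusions of the theorem hold. For $i\le k<l$ put

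$$w_k=\frac{\kappa_k\exp\big(-e_p^0(\tau_k)^2/\sigma^2\big)}{a+e_a^0(\tau_k)},\qquad\text{so that } w_i=\frac{\kappa_i}{a}.$$

**Proposition 4.1.** *Let Assumptions 3.1 to 3.4 hold, and let $a,\sigma>0$ be arbitrary. If $w_k<w_i$ for all $i<k<l$, the conclusions of Theorem 3.1 hold. If $w_k>w_i$ for some such $k$, then for small $\eta$ no global maximizer of $W$ lies in $(t_0,(\tau_i+\tau_{i+1})/2]$.*

*Proof.* We claim that $\mathrm{Tr}\le\kappa_k+O(\eta)$ on $I_k$. This is trivial if $\kappa_k=1$. Otherwise the line segment $S$ joining $v_k(\tau_k)$ to $v_{k+1}(\tau_k)$ misses the origin. Any two points of $S$ make an angle no larger than its endpoints do, so $G\le\kappa_k$ on $S\times S$. By (7), for $\tau\in I_k$ both averages in (4) lie within $O(\eta)$ of $S$. Since $G$ is Lipschitz near $S\times S$, the claim follows.

With Lemmas 3.2 and 3.3, this shows that both $W(\tau_k)$ and $\sup_{I_k}W$ equal $w_k+O(\eta)$, while $W=O(\eta)$ outside the $I_k$. The second assertion follows at once. The first follows as in the last two paragraphs of the proof of Theorem 3.1. □

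**Example.** Take $n=2$, $m=1$, $l=3$, $i=1$, $\tau_k=k$, and $A_k=\mathrm{diag}(-1,-2)$ for all $k$. Choose $b_1,b_2,b_3$ successively so that

$$v_1(1)=(1,1)^T,\qquad v_2(1)=(1,-1)^T,\qquad v_3(2)=-v_2(2).$$

On each segment the nominal velocity is $(\alpha e^{-t},\beta e^{-2t})^T$ with $\alpha\beta\ne0$, so Assumption 3.4 holds. Assumption 3.3 holds with $\rho_0=0$, $\kappa_1=1/2$ and $\kappa_2=1$.

The numbers $e_p^0(2)$ and $e_a^0(2)$ do not depend on $a$ or $\sigma$. Choose $\sigma$ so that $\exp(-e_p^0(2)^2/\sigma^2)\ge3/4$, and take $a>2e_a^0(2)$. Then $w_2>1/(2a)=w_1$, and $W$ misses the first switch however small the perturbation and the window are. Some restriction on $a$ is therefore necessary.

## 5 Conclusions

For small $a$, small perturbations and a short window, the segmentation theorem reduces to a comparison of finitely many nominal values, one for each switch. The first is the largest because it is the only one whose fit does not cross a corner. As in DMP, the admissible perturbation size depends on the nominal trajectory, and no numerical value for it is given.

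## 6 Appendix

### Proof of Lemma 3.1

By Assumption 3.4, the nominal Gram matrix in (2) is positive definite for every $\tau>t_0$. On $(t_0,\tau_i)$ we have $\dot x^0=(A_i|b_i)\bar x^0$, so (2) returns $(A_i|b_i)$ at $\tau=\tau_i$. The fitted trajectory then equals $x^0$ on $[t_0,\tau_i]$, and $A_i$ is one of the centers. Hence both errors vanish.

Suppose that $e_a^0(\tau)=0$ for some $\tau>\tau_i$. By continuity, $x^0=\hat x^0_\tau$ on $[t_0,\tau]$. But $\hat x_\tau^0$ solves a single affine equation and is differentiable at $\tau_i$, whereas the one-sided derivatives of $x^0$ at $\tau_i$ differ by Assumption 3.3. This is a contradiction. □

### Proof of Lemma 3.2

Let $\tau\in I_k$. By (7) and the boundedness of $x^0$ and $\dot x^0$, the two integrals in (2) differ by $O(\eta)$ from the nominal integrals over $[t_0,\tau_k]$. The nominal Gram matrix is invertible, and inversion is locally Lipschitz. So for small $\eta$ the perturbed Gram matrix is invertible too, and

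$$(\hat A|\hat b)(\tau)=(\hat A^0|\hat b^0)(\tau_k)+O(\eta).$$

The estimate for $e_p$ follows, since $e_p$ is a 1-Lipschitz function of $\hat A$.

The fitted trajectory is given by

$$\begin{pmatrix}\hat x_\tau(t)\\1\end{pmatrix}=\exp\left[(t-t_0)\begin{pmatrix}\hat A(\tau)&\hat b(\tau)\\0&0\end{pmatrix}\right]\bar x(t_0).$$

This is a smooth function of $(t,\hat A,\hat b,x(t_0))$, hence Lipschitz on bounded sets. Therefore $\hat x_\tau=\hat x^0_{\tau_k}+O(\eta)$ uniformly on $[t_0,t_M]$. Insert this and (7) into (3). Since $\tau=\tau_k+O(\eta)$ and $\tau_k>t_0$, we get $e_a(\tau)=e_a^0(\tau_k)+O(\eta)$. The same formulas show that $\hat A$, $e_p$ and $e_a$ are continuous on $I_k$. □

### Proof of Lemma 3.3

On $[\tau_{k-1},\tau_k]$ we have $\dot v_k=A_kv_k$. If $v_k$ vanished at one point, it would vanish on the whole segment and $x^0$ would be constant there, contrary to Assumption 3.4. So each $v_k$ is Lipschitz and bounded away from zero on its segment.

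If a window with endpoint $\tau$ lies in the $k$-th segment, then (7) gives $\dot x=v_k(\tau)+O(\eta)$ almost everywhere on that window. The average over the window is therefore $v_k(\tau)+O(\eta)$. Moreover, $G$ is Lipschitz where both of its arguments are bounded away from zero.

At $\tau=\tau_k$ the two windows lie in segments $k$ and $k+1$, so $\mathrm{Tr}(\tau_k)=\kappa_k+O(\eta)$. If $\tau<t_M$ lies in none of the intervals $I_i,\dots,I_{l-1}$, then both windows lie in one segment, say the $k$-th, and

$$\mathrm{Tr}(\tau)=G\big(v_k(\tau),v_k(\tau)\big)+O(\eta)=O(\eta).$$

Finally, $\mathrm{Tr}(t_M)=0$ by definition. □

## References

Bregler, C. (1997). Learning and recognizing human dynamics in video sequences. In: *Proc. IEEE Conference on Computer Vision and Pattern Recognition*. pp. 568–574.

Del Vecchio, D., R.M. Murray and P. Perona (2003a). Decomposition of human motion into dynamics based primitives with application to drawing tasks. *Automatica* **39**(12), 2085–2098.

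Del Vecchio, D., R.M. Murray and P. Perona (2003b). Segmentation of human motion into dynamics based primitives with application to drawing tasks. In: *Proc. American Control Conference*.

Do, L., D. Do and S.A. McKinley (2026). Consistency of penalized maximum likelihood estimation for multidimensional change-in-velocity detection. arXiv:2610.04191.

Müller, H.-G. (1992). Change-points in nonparametric regression analysis. *Annals of Statistics* **20**, 737–761.

Rosenfeld, A. and E. Johnston (1973). Angle detection on digital curves. *IEEE Trans. on Computers* **C-22**, 875–878.

van der Vaart, A.W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Vidal, R., A. Chiuso, S. Soatto and S. Sastry (2003). Observability of linear hybrid systems. In: *Hybrid Systems: Computation and Control*, LNCS 2623. Springer. pp. 526–539.

Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. *Annals of Mathematical Statistics* **20**, 595–601.
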